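# Characterization of Inclusion Neighbourhood in Terms of the Largest Chain Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený characterized the inclusion neighbours of an equivalence class of Bayesian networks in terms of its essential graph. This paper extends that characterization to all chain graphs under the Lauritzen–Wermuth–Frydenberg interpretation. Every neighbour receives a unique label, and the labels are read directly from the largest chain graph of the class.

For a given edge, the labels of upper neighbours are the closed sets of a closure operator defined by chordless paths. For a given non-adjacent pair, the labels of lower neighbours are explicitly specified members of at most $n^2$ disjoint tufts of sets, where $n$ is the number of nodes. Consequently, the neighbourhood can be listed without repetition and with polynomial delay. Counting neighbours is #P-complete, in contrast to the case of Bayesian networks.

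*Key words:* learning chain graphs, inclusion neighbourhood, largest chain graph.

## 1 Motivation

### 1.1 Learning Chain Graphs

Chain graph models [7] include Bayesian networks, undirected graphical models, and models of neither kind. They can be learned by local search, which repeatedly replaces the current model by a better neighbouring one. A model corresponds to an equivalence class of graphs, and the class can be exponentially large even if the graphs are sparse. One therefore wants to obtain all neighbours from a single representative.

### 1.2 Inclusion Neighbourhood

Two models are *inclusion neighbours* if one strictly contains the other and no model lies between them. For Bayesian networks, Chickering [4] gave operators which generate the neighbours, and Auvray and Wehenkel [2] gave a partial direct description. The closest predecessor of the present paper is that of Studený [15]. He labelled each neighbour by a pair of nodes and a set. He showed that the sets form one *tuft* for an adjacent pair, and a union of at most two tufts for a non-adjacent pair.

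Later work treats decomposable models [3] and interventional classes of Bayesian networks [8]. Schauer and Wienöbst [14] gave efficient algorithms for listing Chickering's operators and counted them in polynomial time. All these results concern models given by acyclic directed graphs.

For chain graphs, Peña, Sonntag and Nielsen [10,11] proved the analogue of Meek's conjecture and based a learning algorithm on it. Their theorem describes the neighbours through *all members* of the class. It does not tell which changes of which members give the same neighbour. We know of no earlier characterization in terms of a single representative.

The proofs in [15] do not carry over. They use two properties of essential graphs: components are triangulated, and all nodes of a component have the same parents. Both fail for chain graphs.

### 1.3 Characterization for All Chain Graphs

The following results hold for every equivalence class of chain graphs.

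- Upper neighbours correspond bijectively to pairs $([a,b],C)$, where $[a,b]$ is an edge and $C$ is a closed set of an explicit closure operator (Propositions 3.1 and 3.2).
- Lower neighbours correspond bijectively to pairs $([a,b],S)$, where $a,b$ are non-adjacent and $S$ belongs to an explicit family built from complete separators (Propositions 4.1–4.3 and Corollary 4.1).
- The neighbours can be listed with polynomial delay. Counting them for a given pair of nodes is #P-complete (Proposition 5.1).

The tufts of [15] reappear as the parts of these families that give Bayesian networks (Corollary 3.1 and Remark 4.2).

Section 2 fixes the terminology. Sections 3 and 4 treat upper and lower neighbours, and Section 5 treats computation. The propositions are proved in the Appendix.

## 2 Basic Concepts

### 2.1 Graphical Notions

Graphs have a finite node set $N$ with $|N|=n$. Two nodes are joined by at most one *edge* $[a,b]$, which is a *line* $a-b$ or an *arrow*. The *underlying graph* has every edge replaced by a line. We write $G_A$ for an induced subgraph, $G\setminus A$ for the deletion of a set of nodes, and $G\setminus ab$ for the deletion of an edge.

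A path is *chordless* if no two non-consecutive nodes are adjacent. It is *descending* if every edge is a line or a forward arrow. A *chain graph* has no descending cycle containing an arrow. A set is *connected* if any two of its nodes are joined by a path of lines within it. The maximal connected sets are the *components*. The components of a chain graph can be ordered in a *chain*, in which all arrows point forward.

For $A\subseteq N$, let $pa_G(A)$ be the set of nodes outside $A$ with an arrow into $A$. Let $ne_G(A)$ be the set of nodes outside $A$ with a line to $A$. The set $an_G(A)\supseteq A$ of *ancestors* consists of the nodes with a descending path to $A$.

In an undirected graph, a set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. The empty set is complete, and it is the only clique of the graph without nodes. An undirected graph is *triangulated* if it has no chordless cycle of length at least four.

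Let $T$ be a component of a chain graph $G$ and $P=pa_G(T)$. The *closure graph* of $T$ is the undirected graph over $T\cup P$ in which two nodes are joined iff they are adjacent in $G$ or both belong to $P$.

### 2.2 Equivalence of Chain Graphs

A *complex* is a chordless path $x\to c_1-\dots-c_k\leftarrow y$ with $k\ge1$. Its *ends* are $x,y$ and its *region* is $\{c_1,\dots,c_k\}$. We often use the following evident fact.

**(F)** A chordless path whose two end edges are arrows pointing inwards has a complex as a subpath. No proper subpath of a complex is a complex.

Let $\mathcal I(G)$ be the set of conditional independence statements given by the moralization criterion [7]. Two chain graphs are *equivalent* if these sets coincide. Frydenberg [7] proved that this happens iff they have the same underlying graph and the same complexes.

A *Bayesian network* is a chain graph without lines. A chain graph is equivalent to a Bayesian network iff all its closure graphs are triangulated [1].

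### 2.3 Largest Chain Graphs

Every equivalence class $\mathcal G$ has a unique member $G^*$ whose arrows occur in all members [7]. It is called the *largest chain graph*. Each $G\in\mathcal G$ arises from $G^*$ by directing some lines, so descending paths of $G$ are descending in $G^*$.

### 2.4 Inclusion Ordering and Neighbourhood

Suppose that $\mathcal I(\mathcal K)\subsetneq\mathcal I(\mathcal L)$ and no equivalence class of chain graphs lies strictly between. Following [15], we call $\mathcal L$ an *upper neighbour* of $\mathcal K$, and $\mathcal K$ a *lower neighbour* of $\mathcal L$.

We use the theorem of [10,11] in the following form. If $\mathcal I(K)\subseteq\mathcal I(L)$, then there is a sequence of chain graphs from $L$ to $K$ in which each step adds one edge or passes to an equivalent graph. Every edge addition strictly decreases $\mathcal I$, so the theorem has this consequence.

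**Lemma 2.1** *The class $\mathcal L$ is an upper neighbour of $\mathcal K$ iff $K\setminus ab\in\mathcal L$ for some $K\in\mathcal K$ and some edge $[a,b]$ of $K$.*

### 2.5 Tufts and Convex Sets

A *tuft* [15] is a family of the form
$$\mathsf{TUFT}(R\,|\,\mathcal B)=\{R\cup X\,;\ X\subseteq B\text{ for some }B\in\mathcal B\},$$
where $\mathcal B$ is a non-empty family of sets disjoint from $R$. We allow comparable sets in $\mathcal B$.

A set $A$ of nodes of an undirected graph $H$ is *convex* if it contains every chordless path between two of its nodes. This is the monophonic convexity of graph theory [5,6]. The least convex superset of $U$ is denoted by $hull_H(U)$. It is well known that
$$A\text{ is convex}\iff ne_H(D)\text{ is complete for every component }D\text{ of }H\setminus A.\tag{1}$$
Indeed, a chordless path leaves and re-enters $A$ at non-adjacent nodes. Conversely, a shortest path through $D$ between non-adjacent nodes of $ne_H(D)$ is chordless. Repeatedly adding such paths computes the hull in polynomial time.

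## 3 Upper Inclusion Neighbourhood

### 3.1 Description of Upper Neighbours

Fix a class $\mathcal K$ and an edge $[a,b]$, named so that $a\to b$ or $a-b$ in $K^*$. Let $T$ be the component of $b$ in $K^*$, let $P=pa_{K^*}(T)$, and let $H$ be the closure graph of $T$.

Let $W$ be the set of $w\in ne_H(b)\setminus\{a\}$ that are joined to $a$ by a path of $H\setminus\{b\}$ with no inner node in $ne_H(b)$. This notion is modelled on the relative neighbours of [15]. For $K\in\mathcal K$ put
$$C(K)=W\cap an_K(\{a,b\}).$$

**Proposition 3.1** *For $K_1,K_2\in\mathcal K$, the graphs $K_1\setminus ab$ and $K_2\setminus ab$ are equivalent iff $C(K_1)=C(K_2)$.*

The proof is in Section A.2. We call $C(K)$ the *label* of the upper neighbour containing $K\setminus ab$.

### 3.2 Characterization of Upper Neighbourhood

For a convex set $A\supseteq P\cup\{a,b\}$ of $H$, let $K[A]$ be obtained from $K^*$ by directing all lines between $A\cap T$ and $T\setminus A$ towards $T\setminus A$.

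**Proposition 3.2** *Let $C\subseteq W$ and $A=hull_H(P\cup\{a,b\}\cup C)$. The following conditions are equivalent.*

(i) *$C$ is the label of an upper neighbour.*

(ii) *$A\cap W=C$.*

(iii) *Every $w\in W\setminus C$ lies in a connected set $D\subseteq T\setminus(\{a,b\}\cup C)$ such that $ne_H(D)$ is complete in $H$.*

*If they hold, then $K[A]\in\mathcal K$ and the neighbour contains $K[A]\setminus ab$.*

The proof is in Section A.2.

**Corollary 3.1** *The family of labels is closed under intersection. Its greatest member is $W$ and its least member is $C_0=W\cap hull_H(P\cup\{a,b\})$.*

*If $\mathcal K$ contains a Bayesian network, then the labels of the upper neighbours containing a Bayesian network are exactly the complete sets $C$ of $H$ with $C_0\subseteq C\subseteq W$. These labels are the sets used in [15].*

**Proof:** The first part follows from (ii). In the second part $H$ is triangulated, so $W=ne_H(a)\cap ne_H(b)$.

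By [4], an upper neighbour containing a Bayesian network contains $K\setminus ab$ for some Bayesian network $K\in\mathcal K$. Let the edge be $u\to v$ in $K$. Then $v\in T$, and $pa_K(v)$ is complete in $H$ by Lemma A.1(i). Hence $C(K)=pa_K(v)\setminus\{u\}$. This set is complete, and it is the label used in [15].

Conversely, let $C$ be complete with $C_0\subseteq C\subseteq W$, and put $A_0=hull_H(P\cup\{a,b\})$. If $C\ne C_0$, then $C\setminus C_0$ lies in one component $D$ of $H\setminus A_0$. The complete set $ne_H(D)$ contains $a$ and $b$, so it lies in $C_0\cup\{a,b\}$. By (1), $A=A_0\cup C$ is convex. Thus $C$ is a label.

A chordless cycle of length at least four in $H_A\setminus ab$ would consist of $a$, $b$ and two non-adjacent nodes of $C$. So $H_A\setminus ab$ is triangulated. Every closure graph of $K[A]\setminus ab$ is an induced subgraph of this graph or of a closure graph of $K^*$, and is therefore triangulated. $\square$

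**Example 3.1** Let $K^*$ be the cycle $a-u-w-b-a$. Then $W=\{w\}$. The label $\{w\}$ gives the undirected path, and the label $\emptyset$ gives $a\to u-w\leftarrow b$.

**Example 3.2** Take an undirected bipartite graph with sides $U$ and $V$, and add nodes $a,b,p,q$. Make $V\cup\{a,b\}$ complete, and join every node of $U$ to $a$ and $b$ by lines. Draw arrows from $p$ and $q$ to all nodes of $V\cup\{a,b\}$.

Every arrow lies in a complex, so this is a largest chain graph. Its closure graphs are triangulated, so its class contains a Bayesian network. Here $W=\{p,q\}\cup U\cup V$. By (1) and the chordless paths $u-v-p$ of $H$, the labels are the sets
$$\{p,q\}\cup U'\cup V',\qquad U'\subseteq U,\quad V\cap ne_H(U')\subseteq V'\subseteq V .$$

If the bipartite graph is a perfect matching with $k$ edges, there are $3^k$ labels. Consider the $2^k$ labels that contain both ends or neither end of each matching edge. No tuft consisting of labels contains two of them, since it would also contain a set with some $u\in U$ but without its partner. Thus exponentially many tufts may be needed in place of the single tuft of [15].

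## 4 Lower Inclusion Neighbourhood

### 4.1 Description of Lower Neighbours

Fix a class $\mathcal L$ and two non-adjacent nodes $a,b$. In this section, lower neighbours are those having the edge $[a,b]$.

In a chain graph with this edge, the *head component* is the component containing its head if it is an arrow, and both its nodes if it is a line.

**Proposition 4.1** *Let $K_1,K_2$ be chain graphs with the edge $[a,b]$ such that $K_1\setminus ab$ and $K_2\setminus ab$ belong to $\mathcal L$. If their head components have the same set of parents, then $K_1$ and $K_2$ are equivalent.*

The proof is in Section A.3. The *label* $S(\mathcal K)$ of a lower neighbour $\mathcal K$ is the set of parents of the head component of $K^*$.

The next notion serves to recognize labels without knowing $K^*$.

**Definition 4.1** A node $z\in S$ is an *apex* of a set $S$ in a chain graph if $z$ is adjacent to all other nodes of $S$, and $x\to z\leftarrow y$ for all distinct non-adjacent $x,y\in S$. A set is *pointed* if it has an apex.

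The empty set is not pointed. Equivalent graphs have the same pointed sets. For Bayesian networks, pointedness is the property recorded by the characteristic imset [16].

### 4.2 Characterization of Lower Neighbourhood

For $v\in\{a,b\}$, let $\bar v$ be the other node of the pair. Let $T_v$ be the component of $v$ in $L^*$, with parent set $P_v$ and closure graph $H_v$. Let $Z_v$ consist of

- the nodes of $P_v$,
- the node $\bar v$, if it lies in $T_v$,
- the nodes of $T_v$ from which a descending path of $L^*$ starting with an arrow leads to $\bar v$.

**Definition 4.2** A *gate* of $v$ is a complete set of $H_v$ of the form $Q=ne_{H_v}(D)$, where $D$ is connected and $v\in D\subseteq T_v\setminus Z_v$. Its *domain* $D_v(Q)=D$ is the component of $v$ in $H_v\setminus Q$. In addition, $\{v\}$ is the *trivial gate*, with empty domain.

Gates $Q_a$ of $a$ and $Q_b$ of $b$ are *compatible* if they are not both trivial and
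$$Q_a\cap D_b(Q_b)=Q_b\cap D_a(Q_a)=\emptyset .$$

The displayed condition is automatic if one gate is trivial. It is also automatic if $T_a\ne T_b$, since then $Q_v\cap T_{\bar v}\subseteq Z_{\bar v}$.

The domains of compatible gates are disjoint, and no line joins them. Indeed, a non-empty $D_b(Q_b)$ is connected, contains $b\notin D_a(Q_a)$, and misses $Q_a$.

For compatible gates, construct $L[Q_a,Q_b]$ from $L^*$ in two steps.

1. Direct every line with exactly one node in a domain towards that domain.
2. Add $a\to b$ if $Q_a$ is trivial, $b\to a$ if $Q_b$ is trivial, and $a-b$ otherwise.

**Proposition 4.2** *Distinct lower neighbours have distinct labels. The labels are exactly the following sets.*

(i) *The unions $Q_a\cup Q_b$ of compatible gates that are not pointed in $L^*$. The corresponding neighbour contains $L[Q_a,Q_b]$.*

(ii) *The set $P_a$, if $T_a=T_b$. The corresponding neighbour contains $L^*$ with the line $a-b$ added.*

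*Distinct compatible pairs have distinct unions, and the set in (ii) is not such a union.*

The proof is in Section A.3.

It remains to describe the gates. Let $H_v^r$ be $H_v$ with a new node $r$ joined to all nodes of $Z_v$. A *non-trivial root* of $v$ is a complete minimal separator of $v$ and $r$. This means a complete set $R$ such that $v$ and $r$ lie in different components of $H_v^r\setminus R$, both with neighbour set $R$. Every such set is a gate. Put
$$M_R=\{d\in D_v(R)\setminus\{v\}\,;\ R\subseteq ne_{H_v}(d)\}.$$

For a clique $Y$ of $(H_v)_{M_R}$, let $F_Y$ be the neighbour set in $H_v$ of the component of $v$ in $H_v\setminus(R\cup Y)$. Let $\mathcal B_R$ consist, over all these cliques, of

- the sets $Y\setminus\{y\}$ with $y\in Y\cap F_Y$,
- the set $Y\cap F_Y$, provided that $R\subseteq F_Y$.

Put $\mathcal T_v(R)=\mathsf{TUFT}(R\,|\,\mathcal B_R)$. The trivial gate also counts as a root, with $\mathcal T_v(\{v\})=\{\{v\}\}$.

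**Proposition 4.3** *The tufts $\mathcal T_v(R)$ partition the set of gates of $v$. The root of a non-trivial gate $Q$ is the neighbour set of the component of $r$ in $H_v^r\setminus Q$. The domains of the roots are linearly ordered by inclusion, so there are at most $n$ roots.*

The proof is in Section A.4.

**Corollary 4.1** *For compatible roots $R_a,R_b$, consider the tuft*
$$\{Q_a\cup Q_b\,;\ Q_a\in\mathcal T_a(R_a),\ Q_b\in\mathcal T_b(R_b)\}.$$
*There are fewer than $n^2$ such tufts. They are disjoint and contain all labels of Proposition 4.2(i). In each of them,*

(a) *the least set $R_a\cup R_b$ is a label iff it is not pointed;*

(b) *any other member $Q_a\cup Q_b$ is a label iff neither of $Q_a,Q_b$ contains the other.*

**Proof:** We first show that two gates are compatible iff their roots are. We have $D_v(Q_v)\subseteq D_v(R_v)$ and $Q_v\subseteq R_v\cup D_v(R_v)$, so compatible roots give compatible gates.

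The converse needs proof only if $T_a=T_b$ and both gates are non-trivial. The connected set $D_b(Q_b)$ contains $b\in Z_a$ and misses $Q_a$. It therefore lies in the component $E$ of $r$ in $H_a^r\setminus Q_a$, whose neighbour set is $R_a$. So $D_b(Q_b)$ misses $R_a$, and $Q_b\subseteq E\cup R_a$ misses $D_a(R_a)$. Thus $R_a,Q_b$ are compatible. The same argument then replaces $Q_b$ by $R_b$.

By Propositions 4.2 and 4.3, only (b) remains. By symmetry, assume that there is $x\in Q_a\setminus R_a$. Then $x\in D_a(R_a)$, a set which misses $Q_b$. If $Q_b\subseteq Q_a$, the union is $Q_a$, which is pointed by Lemma A.3(i).

Otherwise take $y\in Q_b\setminus Q_a$. No arrow of $L^*$ leads from $x$ to $Q_a\subseteq T_a\cup P_a$. None leads from $x$ to $Q_b\subseteq an_{L^*}(b)$, because $x\notin Z_a$. The parents and neighbours of $x$ lie in $R_a\cup D_a(R_a)$, which does not contain $y$. So $x,y$ are non-adjacent and have no common child in $Q_a\cup Q_b$. Hence this set has no apex. $\square$

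**Example 4.1** Let $L^*$ consist of $p\to a\leftarrow q$ and $s\to b\leftarrow t$. The gates of $a$ are $\{a\}$ and $\{p,q\}$, and those of $b$ are $\{b\}$ and $\{s,t\}$. The labels $\{a,s,t\}$, $\{p,q,b\}$ and $\{p,q,s,t\}$ correspond to adding $a\to b$, $b\to a$ and $a-b$.

**Example 4.2** Let $L^*$ be the path $1-2-\dots-n$, and let $b-a\ge2$. The gates of both nodes are the singletons $\{x\}$ with $a\le x\le b$. The labels are $\emptyset$ and the sets $\{x,y\}\neq\{a,b\}$ with $a\le x$ and $x+2\le y\le b$. This gives $\binom{b-a}{2}$ lower neighbours for the pair, and $\binom{n+1}{4}$ over all pairs.

**Remark 4.1** The labels of Section 3 do not distinguish lower neighbours. For the path $a-x-w-y-b$, consider the lower neighbours labelled $\{a,y\}$ and $\{a,w\}$. Each has the path as its upper neighbour with label $\{y\}$. This is why we use two kinds of labels, whereas one suffices in [15].

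**Remark 4.2** Suppose that $\mathcal L$ contains a Bayesian network. The tuft of [15] for adding $a\to b$ consists of the sets $pa_L(b)$, where $L\in\mathcal L$ is a Bayesian network and $b\notin an_L(a)$. These are exactly the gates $Q\subseteq ne_{H_b}(b)$ of $b$.

One inclusion follows from Lemma A.1. For the other, split off $D_b(Q)$ by Lemma A.2. Then direct each component by a perfect numbering of its closure graph that begins with its parents, followed by $b$ in the case of $D_b(Q)$ (see [15, Lemma A.2]). All these gates give the same component of $r$. So the tuft of [15] lies within a single tuft $\mathcal T_b(R)$.

## 5 Listing and Counting Neighbours

**Proposition 5.1** *Let a class be given by its largest chain graph.*

(i) *Its neighbours can be listed without repetition and with polynomial delay, each with a representing chain graph.*

(ii) *If every node is adjacent to at most $\Delta$ nodes, there are $O(4^\Delta n^4)$ neighbours.*

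(iii) *Counting the upper neighbours for a given edge is #P-complete, even if the class contains a Bayesian network.*

(iv) *Counting the lower neighbours for a given pair is #P-complete, even for undirected graphs. It takes polynomial time if the class contains a Bayesian network.*

The proof is in Section A.5. Example 4.2 shows that the exponent of $n$ in (ii) cannot be lowered.

## 6 Conclusions

The inclusion neighbourhood of every chain graph model can be read from the largest chain graph, with each neighbour obtained exactly once. Upper neighbours are governed by the convex sets of one closure graph. Lower neighbours are governed by complete separators in at most two closure graphs.

A local search can therefore inspect its exact neighbourhood without traversing the current equivalence class. For graphs of bounded degree, it can certify a local optimum with polynomially many evaluations of the quality criterion.

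## A Appendix

### A.1 Members of an Equivalence Class

The three lemmas below are variants of known facts about feasible splitting and merging of components [13,17]. We prove them in the form needed here.

**Lemma A.1** *Let $T$ be a component of a largest chain graph $G^*$, with parent set $P$ and closure graph $H$. Let $G$ be equivalent to $G^*$, and let $B\subseteq T$ be a component of $G$. Let $D$ be the set of nodes of $T$ reachable from $B$ by descending paths of $G$.*

(i) *$pa_G(B)$ is a complete set of $H$.*

(ii) *$D$ is connected in $G^*$ and $ne_H(D)=pa_G(B)$.*

(iii) *If $pa_G(B)\cap T=\emptyset$, then $pa_G(B)=P$.*

(iv) *If a descending path of $G^*$ from $u$ to $v$ starts with an arrow, then $u\in an_G(v)$.*

**Proof:** (i) Clearly $pa_G(B)\subseteq T\cup P$. If $x,y\in pa_G(B)$ are non-adjacent in $G$, a shortest path between them through $B$ is a complex. It is also a complex of $G^*$, so $x,y\in P$.

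(ii) A descending path between nodes of $T$ stays in $T$, so $D$ is connected in $G^*$. No parent of $B$ is reachable from $B$, so $pa_G(B)\subseteq ne_H(D)$.

Let $x\in ne_H(D)$. All edges of $G$ between $x$ and $D$ are arrows into $D$. Suppose that $x\notin pa_G(B)$. Take a shortest descending path $d_0,\dots,d_k$ from $B$ to a child of $x$ in $D$. Then $k\ge1$, $d_0\to d_1$, and $d_0,\dots,d_k,x$ is chordless. By (F) it contains a complex with an arrow inside $T$. But $G^*$ has no such complex.

(iii) By (ii), $D$ has no neighbour in the connected set $T$. So $D=T$ and $pa_G(B)=ne_H(T)=P$.

(iv) For $v\in T$, some component of $G$ within $T\cap an_G(v)$ has no parent in $T$. By (iii), $P\subseteq an_G(v)$. Apply this to each component of $G^*$ that the path enters. $\square$

**Lemma A.2** *Let $T$ be a component of a chain graph $G$, with closure graph $H$. Let $D\subseteq T$ be such that $ne_H(D')$ is complete for every component $D'$ of $G_D$. Directing all lines between $T\setminus D$ and $D$ towards $D$ gives a chain graph $G'$ equivalent to $G$.*

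**Proof:** Replacing $T$ by $T\setminus D$ and $D$ in a chain shows that $G'$ is a chain graph.

If the region of a complex of $G'$ lies outside $D$, none of its edges was changed. If the region lies in some $D'$, the ends belong to $ne_H(D')$ and are non-adjacent in $G$. They then belong to $pa_G(T)$, and again no edge was changed. So every complex of $G'$ is a complex of $G$.

Conversely, a complex of $G$ keeps its arrows in $G'$. By (F) it contains a complex of $G'$. That subpath is a complex of $G$, so it is the whole path. $\square$

**Lemma A.3** (i) *A complete set of the closure graph of a component $T$ is pointed if it meets $T$.*

(ii) *The parent set of a component of a largest chain graph is not pointed.*

**Proof:** (i) Any of its nodes in $T$ is an apex.

(ii) Let $P=pa_{G^*}(T)$ have an apex $z$. If $s\in P$ and either $z-s$ or $z\to s$, then $s$ is an apex too. Indeed, a node of $P$ not adjacent to $s$ would force $s\to z$. Moreover, $x\to z$ with $x\in P$ forces $x\to s$, as $G^*$ is a chain graph.

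Fix a chain, and let $M$ be its last component containing an apex. Then every $s\in P\cap M$ is an apex, and $x\to s$ for all $x\in P\setminus M$. So $T$ can be moved directly after $M$ in the chain. Replacing the arrows from $M$ to $T$ by lines therefore gives a chain graph $G$ with component $M\cup T$.

In the closure graph of this component, the neighbour set of $T$ is $P$, and $P$ is complete. Lemma A.2 with $D=T$ shows that $G$ is equivalent to $G^*$. But $G$ lacks some arrows of $G^*$, a contradiction. $\square$

### A.2 Upper Neighbours

We use the notation of Section 3. For $K\in\mathcal K$ put $A(K)=(T\cup P)\cap an_K(\{a,b\})$.

A *detour* is a chordless path between $a$ and $b$ in $H\setminus ab$. Each detour has exactly one node in $W$, namely the node next to $b$. Each node of $W$ lies on a detour, obtained from a shortest path of the kind used to define $W$.

**Lemma A.4** *The set $A(K)$ is convex in $H$ and contains $P\cup\{a,b\}$. A detour is a complex of $K\setminus ab$ iff its node in $W$ is not in $C(K)$.*

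**Proof:** Put $A=A(K)$. Lemma A.1(iv) gives $P\subseteq A$, so every component $D$ of $H\setminus A$ lies in $T$. All edges of $K$ between $A$ and $D$ are arrows into $D$.

Suppose that $x,y\in ne_H(D)$ are non-adjacent in $H$. By (F), a shortest path between them through $D$ contains a complex of $K$, and hence of $K^*$. The ends of this complex lie in $P$, so they are $x$ and $y$. But $P$ is complete in $H$. Thus $A$ is convex by (1).

The two parts of a detour on either side of an inner node are chordless in $H$. By convexity, the inner nodes lie all inside $A$ or all outside $A$.

If they lie outside $A$, the detour contains a complex of $K\setminus ab$ by (F). If this complex were a proper subpath, it would be a complex of $K$, hence of $K^*$, with an arrow inside $T$. So the detour itself is a complex.

Conversely, if the detour is a complex, its region lies in a component of $K$ with parents $a$ and $b$. The region therefore misses $A$. $\square$

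**Proof of Proposition 3.1:** Put $L_i=K_i\setminus ab$. If $L_1$ and $L_2$ are equivalent, Lemma A.4 gives $C(K_1)=C(K_2)$.

Now assume that $C(K_1)=C(K_2)$. We show in turn that three kinds of complexes are the same in $L_1$ and $L_2$. By symmetry it suffices each time to consider a complex $\pi$ of $L_1$.

I. *The complex does not contain both $a$ and $b$.* Then it is a complex of $K_1$, hence of $K_2$, hence of $L_2$.

II. *Its ends are $a$ and $b$.* Its region lies in a component $T'$ of $K^*$. If $T'=T$, then $\pi$ is a detour and Lemma A.4 applies.

If $T'\ne T$, then $b$ is a parent of $T'$ in $K^*$, so $T'$ misses $T\cup P$. Both end edges of $\pi$ are then arrows of $K^*$. By (F), $\pi$ contains a complex of $L_2$. By Step I this cannot be a proper subpath.

III. *It contains $a$ and $b$, and at least one of them is in its region.* We first show, for any $K\in\mathcal K$, that such a complex of $K\setminus ab$ has its region in $T$ and its ends in $P$.

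If $b$ is in the region, the region lies in $T$. Otherwise $b$ is an end and $a$ is in the region. This forces $b\to a$ in $K$, so $a-b$ in $K^*$, and again the region lies in $T$. The ends are non-adjacent in $K$, so they belong to $P$ by Lemma A.1(i).

Thus the end edges of $\pi$ are arrows of $K^*$, and $\pi$ contains a complex $\pi'$ of $L_2$. If $\pi'$ is of the first or second kind, it is a complex of $L_1$, and so equals $\pi$. If it is of the third kind, its ends lie in $P$, and again $\pi'=\pi$. $\square$

**Proof of Proposition 3.2:** If $C=C(K)$, then $A\subseteq A(K)$ by Lemma A.4, which gives (ii).

Assume (ii). By (1) and Lemma A.2 with $D=T\setminus A$, we have $K[A]\in\mathcal K$. A shortest path within $T$ between two nodes of $A\cap T$ is chordless in $H$, so it stays in $A$. Hence $A\cap T$ is a component of $K[A]$. It has no parent in $T$, so Lemma A.1(iii) gives
$$pa_{K[A]}(A\cap T)=P.\tag{2}$$
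No node of $T\setminus A$ is an ancestor of $\{a,b\}$ in $K[A]$. Therefore $A(K[A])=A$ and $C(K[A])=C$. This proves (i) and the last assertion.

If (ii) holds, the component of $w$ in $H\setminus A$ is a set $D$ as required in (iii). Conversely, the complement of such a set $D$ is convex by (1). It then contains $A$, so $w\notin A$. $\square$

### A.3 Lower Neighbours

**Proof of Proposition 4.1:** Let $B_1,B_2$ be the head components and $S$ their parent set. Put $L_i=K_i\setminus ab$. The edge $[a,b]$ has the same type in both graphs: it is $a\to b$ if $a\in S$, it is $b\to a$ if $b\in S$, and it is a line otherwise.

Complexes not containing both $a$ and $b$ are the same in $K_1$ and $K_2$. Let $\pi$ be a complex of $K_1$ containing both nodes, and hence their edge. Its region lies in $B_1$ and its ends lie in $S$. Let $y$ be an end and $c$ the next node of $\pi$. We claim that $y\to c$ in $K_2$.

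This is clear if $[y,c]$ is the edge $[a,b]$. Otherwise let $v$ be the first of $a,b$ met on $\pi$ when starting from $y$. Then $v$ is in the region, so $v\notin S$ and $v\in B_2$. The segment from $c$ to $v$ consists of lines of $L_1$, so it lies in $T_v$.

Apply Lemma A.1 to the component $B\subseteq B_2$ of $v$ in $L_2$. Its set $D$ satisfies
$$ne_{H_v}(D)=pa_{L_2}(B)\subseteq S .$$
The segment misses $S$, so $c\in D$. The node $y$ is a parent of $B_2$, so $y\notin D$. Since $y\to c$ in $L_1$, we have $y\in T_v\cup P_v$. Hence $y\in ne_{H_v}(D)=pa_{L_2}(B)$. As $c$ is reachable from $B$ in $L_2$, the edge must be $y\to c$. This proves the claim.

By (F), $\pi$ contains a complex $\pi'$ of $K_2$. If $\pi'$ did not contain both $a$ and $b$, it would be a complex of $K_1$ and a proper subpath of $\pi$, which is impossible. So it contains both, its ends lie in $S$, and $\pi'=\pi$. Symmetry finishes the proof. $\square$

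**Proof of Proposition 4.2:** The parent set of a head component never contains both $a$ and $b$. So it is pointed in $K$ iff it is pointed in $K\setminus ab$.

I. *Labels are unique.* Let $\mathcal K$ be a lower neighbour. Apply Proposition 3.2 and (2) to its upper neighbour $\mathcal L$. This gives $K\in\mathcal K$ with $K\setminus ab\in\mathcal L$ whose head component has parent set $S(\mathcal K)$. By Proposition 4.1, the label determines $\mathcal K$.

II. *Every label is listed.* Take $K$ from Step I, with head component $B$. Put $L=K\setminus ab$ and $S=S(\mathcal K)$. By Lemma A.3(ii), $S$ is not pointed.

Suppose that $a$ and $b$ lie in one component of $L$. This component is $B$, so $T_a=T_b$ and $S=pa_L(B)$. By Lemmas A.1(i) and A.3(i), $S$ misses $T_a$. Lemma A.1(iii) gives $S=P_a$.

Now suppose that they lie in different components of $L$. For $v\in\{a,b\}\setminus B$ put $Q_v=\{v\}$. For $v\in\{a,b\}\cap B$, let $B_v$ be its component in $L$ and put $Q_v=pa_L(B_v)$. Then $S=Q_a\cup Q_b$.

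For $v\in\{a,b\}\cap B$ there is no descending path of $L$ from $v$ to $\bar v$. Such a path would contain an arrow, and the edge $[a,b]$ would close it to a descending cycle of $K$. By Lemma A.1(iv), the set $D$ associated with $B_v$ therefore misses $Z_v$. By Lemma A.1(i) and (ii), $Q_v$ is a gate with domain $D$. The gates are compatible, since no node of $S$ is reachable from $B$.

III. *Every listed set is a label.* Let $Q_a,Q_b$ be compatible, with domains $D_a,D_b$. By Lemma A.2, the first step in the construction of $K=L[Q_a,Q_b]$ gives a graph $L\in\mathcal L$. Each non-empty $D_v$ is a component of $L$ with parent set $Q_v$.

A descending path of $L$ from $D_v$ to $\bar v$ would have to leave $D_v$ by an arrow of $L^*$. The tail of this arrow would lie in $Z_v$, which is impossible. So the added edge lies on no descending cycle, and $K$ is a chain graph. Its head component $B=D_a\cup D_b$ has parent set $S=Q_a\cup Q_b$.

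In case (ii), let $K$ be $L^*$ with $a-b$ added. This is a chain graph with head component $B=T_a$. Its parent set $S=P_a$ is not pointed, by Lemma A.3(ii).

In both cases the class $\mathcal K$ of $K$ is a lower neighbour by Lemma 2.1. The head component $T$ of $K^*$ contains $B$. If $S$ is not pointed, it misses $T$ by Lemmas A.1(i) and A.3(i). Then Lemma A.1(iii) gives $S=S(\mathcal K)$.

IV. *The union determines the pair.* If $S=Q_a\cup Q_b$ for compatible gates, then $D_v(Q_v)$ is the component of $v$ in $L^*\setminus S$, or is empty if $v\in S$. So $S$ determines both gates. If $T_a=T_b$, every non-trivial gate meets $T_a$, because its domain is a non-empty proper subset of $T_a$. Hence $S\ne P_a$. $\square$

### A.4 Tufts of Gates

**Proof of Proposition 4.3:** All neighbour sets are taken in $H_v^r$. For a set $Q$ containing neither $v$ nor $r$, let $D(Q)$ and $E(Q)$ be the components of $v$ and $r$ in $H_v^r\setminus Q$. Such a set is a gate iff it is complete, $D(Q)\ne E(Q)$, and $ne(D(Q))=Q$.

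I. *Partition.* Let $Q$ be a non-trivial gate and put $R=ne(E(Q))\subseteq Q$. If $R\subseteq Q'\subseteq Q$, then $E(Q')=E(Q)$ and $D(Q')\supseteq D(Q)$. So $Q'$ is a gate. In particular $R$ is a root, and $Q\setminus R\subseteq D(R)$.

Conversely, if $R$ is a non-trivial root and $R\subseteq Q\subseteq R\cup D(R)$ for a non-trivial gate $Q$, then $E(Q)=E(R)$. Thus each non-trivial gate belongs to exactly one root. The gates belonging to $R$ form a tuft with least set $R$. They are the gates $R\cup X$ with $X$ a complete subset of $M_R$.

II. *Generating sets.* Let $X\subseteq Y$, where $Y$ is a clique of $(H_v)_{M_R}$. Suppose that some $y\in Y\cap F_Y$ is not in $X$. Then $y\in D(R\cup X)$, and $y$ is adjacent to all nodes of $R\cup X$. So $R\cup X$ is a gate.

Otherwise $D(R\cup X)=D(R\cup Y)$. In that case $R\cup X$ is a gate iff it equals $F_Y$, that is, iff $R\subseteq F_Y$ and $X=Y\cap F_Y$. So the tuft of Step I is $\mathcal T_v(R)$.

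III. *Order.* Let $R,R'$ be non-trivial roots. The complete set $R'$ cannot meet both $D(R)$ and $E(R)$. If it misses $D(R)$, then $D(R)\subseteq D(R')$. If it misses $E(R)$, then $E(R)\subseteq E(R')$. In that case $R\subseteq E(R')\cup R'$ misses $D(R')$, so $D(R')\subseteq D(R)$.

Distinct roots have distinct domains, and domains have between $0$ and $n-1$ nodes. This gives the bound. $\square$

### A.5 Listing and Counting

A *complete minimal separator* of a connected undirected graph is a complete set $Q$ whose deletion leaves at least two components with neighbour set $Q$. There are fewer of them than nodes, and all can be found in polynomial time [9]. We also use that counting the independent sets of a bipartite graph is #P-complete [12].

**Proof of Proposition 5.1:** (i) For upper neighbours, decide the nodes of $W$ one by one by standard backtracking. By Proposition 3.2, a label containing $I\subseteq W$ and missing $O\subseteq W$ exists iff $hull_H(P\cup\{a,b\}\cup I)$ misses $O$. This polynomial test excludes all dead ends.

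For lower neighbours, first compute the roots. If $Z_v=\emptyset$, the only non-trivial root is $\emptyset$. Otherwise the non-trivial roots are among the complete minimal separators of the connected graph $H_v^r$.

For each compatible pair of roots, test $R_a\cup R_b$ separately. Write the other members of the tuft using $X_v=Q_v\setminus R_v$. Then $Q_b\subseteq Q_a$ iff $R_b\subseteq R_a$ and $X_b=\emptyset$, and symmetrically. By Corollary 4.1, we must list the pairs $(X_a,X_b)\ne(\emptyset,\emptyset)$ in which $X_v\ne\emptyset$ whenever $R_v\subseteq R_{\bar v}$.

The possible sets $X_v$ form a family closed under subsets, with a polynomial membership test. Backtracking lists it with polynomial delay, and two nested searches list the pairs. Finally add the label of Proposition 4.2(ii), if present. Propositions 3.2 and 4.2 supply the representing graphs.

(ii) Since $|W|<\Delta$, each edge has fewer than $2^\Delta$ labels. A gate of $v$ is either $P_v$ or a complete set of $H_v$ meeting $T_v$. So $v$ has at most $1+n2^\Delta$ gates, and each non-adjacent pair has $O(4^\Delta n^2)$ labels.

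(iii) Labels of both kinds can be recognized in polynomial time, so both counting problems are in #P. In Example 3.2, the map $(U',V')\mapsto U'\cup(V\setminus V')$ is a bijection from the labels to the independent sets of the bipartite graph. This proves hardness.

(iv) Take an undirected graph $F$. Add a node $b$ joined to all its nodes, and an isolated node $a$. The gates of $a$ are $\{a\}$ and $\emptyset$. The non-trivial gates of $b$ are the complete sets of $F$. So the labels are $\emptyset$ and the sets $\{a\}\cup Q$, where $Q\neq\emptyset$ is complete in $F$. Their number is the number of complete sets of $F$. Taking for $F$ the complement of a bipartite graph proves hardness.

Now suppose that the class contains a Bayesian network, so that $H_v$ is triangulated. By the proof of (i), it suffices to compute $|\mathcal T_v(R)|$ for each non-trivial root $R$. In a triangulated graph, the complete sets lying between two given sets can be counted in polynomial time, by grouping them according to their last node in a perfect numbering.

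Count the complete sets $Y$ with $R\subseteq Y\subseteq R\cup M_R$, and subtract those that are not gates. In the notation of Section A.4, $Y$ fails to be a gate iff $Q=ne(D(Y))$ is a proper subset of $Y$. In that case $Q$ is a gate with $D(Q)=D(Y)$. The component of $H_v\setminus Q$ containing $Y\setminus Q$ also has neighbour set $Q$. So $Q$ is one of the fewer than $n$ complete minimal separators of $H_v$.

For each such non-trivial gate $Q$, the sets $Y$ leading to it are those with $Q\subsetneq Y$ and $Y\cap D(Q)=\emptyset$. They can again be counted in polynomial time. $\square$
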